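\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,array}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\mD}{\mathrm{D}}
\newcommand{\mL}{\mathrm{L}}
\newcommand{\mA}{\mathrm{A}}
\newcommand{\mM}{\mathrm{M}}
\newcommand{\kD}{\kappa^{\mD}}
\newcommand{\kL}{\kappa^{\mL}}
\newcommand{\kA}{\kappa^{\mA}}
\newcommand{\fbar}{\bar f}
\newcommand{\po}{p_{\mathrm{old}}}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\title{\bf From Rates to Times:\\ A Short Proof of the Ranking of Darwinian,\\ Lamarckian, and Agent-Directed Evolution}
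\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A population can recover from an environmental change through selection, inherited learning, or search. Which is fastest? Lo and Zhao (2026) prove that, above an explicit learning threshold, agent-directed evolution beats Lamarckian evolution, which beats Darwinian evolution, both in adaptation rate and in expected adaptation time. We give a proof of their full theorem that takes about a page. One formula yields all three rates. The ranking of expected times then follows from Fatou's lemma, applied to the difference between two adaptation times, so no expected time has to be computed. Optional stopping, overshoot bounds, and quantitative control of selection all drop out. The argument remains valid in dependent environments, including some in which the expected Darwinian time is infinite.
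\end{abstract}

\section{Introduction}\label{sec:intro}

In November 2026, \citet{lozhao} proposed a model of how quickly self-improving artificial intelligence (AI) adapts to a new environment. They compare a population that relies on natural selection, one that also inherits what it learns, and one that also searches among variants of itself. Their central result, Theorem~4 of their paper, says that each is faster than the one before, provided that learning is effective enough. The ranking holds for the exponential rate at which lost growth is recovered and for the expected time needed to reach a stringent target.

Their proof determines the asymptotics of the three expected times, one mechanism at a time, and then compares the answers. It rests on three earlier theorems, six lemmas, and a proposition on the gain from search. The Darwinian time is the most laborious, because selection can move in the wrong direction for arbitrarily long. Must the expected times be known before they can be ranked?

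Our main contribution is to show that they need not be. In each comparison, only the faster mechanism requires an upper bound on its time, and a crude bound is enough. The faster mechanism is always one that learns, and learning supplies such a bound along every history. Fatou's lemma therefore turns the ranking of rates into the ranking of expected times (Theorem~\ref{thm:main}). The rates themselves are read off a single formula (Propositions~\ref{prop:formula} and~\ref{prop:rates}). Beyond calculus, the proof uses only the strong law of large numbers and Fatou's lemma.

As a supplement, we derive from the same formula what remains of Theorems~1, 2, 3, and~5 of \citet{lozhao} (Propositions~\ref{prop:times} and~\ref{prop:wrong}). The proof of the ranking does not depend on this supplement.

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} sets out the model. Section~\ref{sec:compare} presents the ranking, Section~\ref{sec:further} the supplementary results, and Section~\ref{sec:conclusion} some closing remarks.

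\section{Related Literature}\label{sec:lit}

Three lines of research supply the theorem and the tools.

\paragraph{Comparisons of Evolutionary Mechanisms.}
The model and the ranking are due to \citet{lozhao}, who build on \citet{brennanlo}. Theirs is the only earlier proof that we know. We retain, and prove again, several of its elementary steps: the recursions for the behavioral gap and for the odds of the two lineages, the quadratic behavior of regret, and the integrability of the gain from search. They also obtain deterministic time bounds under learning, and use bounded convergence for the agent-directed time. In a different model, \citet{benito} rank the runtimes of Darwinian, Lamarckian, and Baldwinian algorithms.

\paragraph{Selection as Inference.}
Our expression for population shares is Bayes' rule. \citet{harper} and \citet{shalizi} describe the correspondence between selection and Bayesian updating. The use of likelihood ratios and relative entropy to compare growth rates goes back to \citet{kelly} and, for competing investors, to \citet{blume}.

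\paragraph{First-Passage Times.}
Inverting a strong law to obtain the limit of a passage time is classical in renewal theory, as is bounding the mean from below by Fatou's lemma \citep{gut}. It is also well known in sequential analysis that a matching upper bound requires more than a strong law \citep{lai,tartakovsky}. Our observation is that the ranking never calls for that harder bound in the one mechanism where it takes work.

\section{The Framework}\label{sec:model}

We recall the model of \citet{lozhao}, writing $p$ for their $p_{\mathrm{new}}$. Section~\ref{ssec:selection} describes selection, and Section~\ref{ssec:mechanisms} describes the mechanisms and the two measures of speed.

\subsection{Selection and growth regret}\label{ssec:selection}

Fix distinct $p,\po\in(0,1)$. The environmental states $X_1,X_2,\ldots$ are independent, equal to $\alpha$ with probability $p$ and to $\beta$ otherwise. A lineage with behavior $f\in(0,1)$ reproduces in proportion to $\pi_f(X_t)$, where $\pi_f(\alpha)\equiv f$ and $\pi_f(\beta)\equiv1-f$. Its \emph{growth regret} is
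\[
\R_p(f)\equiv\E\log\frac{\pi_p(X_1)}{\pi_f(X_1)}
=p\log\frac pf+(1-p)\log\frac{1-p}{1-f}.
\]
This function is strictly convex, with minimum zero at $f=p$. Set $\Delta\equiv\R_p(\po)>0$.

In generation $t$, a share $q_t$ of the population has behavior $p$ and the rest has behavior $f_t$, starting from $q_0\in[0,1)$ and $f_0=\po$. The average behavior and the selection rule are
\begin{equation}
\fbar_t\equiv q_tp+(1-q_t)f_t,
\qquad
q_t=q_{t-1}\,\frac{\pi_p(X_t)}{\pi_{\fbar_{t-1}}(X_t)}.
\label{eq:selection}
\end{equation}

\subsection{Mechanisms and measures of speed}\label{ssec:mechanisms}

Fix $\lambda\in(0,1)$, $\rho\in(0,1]$, and an integer $n\ge1$. The mechanisms update $f_t$ as follows.
\begin{description}[leftmargin=1.5em,itemsep=0.3ex]
\item[Mechanism D (Darwinian).] $f_t=f_{t-1}$.
\item[Mechanism L (Lamarckian).] $f_t=f_{t-1}+\lambda(p-f_{t-1})$.
\item[Mechanism A (agent-directed).] $f_t=x_t+\lambda(p-x_t)$, where $x_t$ is the closest to $p$ of the variants $x_{t,j}=f_{t-1}+\rho\,U_{t,j}(p-f_{t-1})$, $j=1,\ldots,n$. The draws $U_{t,j}$ are uniform on $(0,1)$ and independent of one another and of the states.
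\end{description}
Because $x_{t,j}-p=(1-\rho U_{t,j})(f_{t-1}-p)$, the closest variant comes from the largest draw, $U_t^*\equiv\max_jU_{t,j}$. Each mechanism thus multiplies the gap $f_{t-1}-p$ by a factor in $(0,1]$:
\begin{equation}
f_t-p=\theta_t\,(f_{t-1}-p),
\qquad
\theta_t\equiv
\begin{cases}
1&\text{under }\mD,\\
1-\lambda&\text{under }\mL,\\
(1-\lambda)(1-\rho U_t^*)&\text{under }\mA.
\end{cases}
\label{eq:gap}
\end{equation}
We run all three mechanisms on the same states, which does not change the distribution of any one of them. Both measures of speed concern the \emph{progress}
\[
Y_t\equiv\log\R_p(\fbar_0)-\log\R_p(\fbar_t).
\]

\begin{definition}[Adaptation rate and time]
For Mechanism $\mM$, the adaptation rate is the almost sure limit $\kappa^{\mM}\equiv\lim_{t\to\infty}Y_t/t$, if it exists. For $\varepsilon\in(0,1)$, the adaptation time is
\[
\tau^{\mM}=\tau^{\mM}(\varepsilon,q_0)\equiv\min\{t\ge0:\ Y_t\ge\log(1/\varepsilon)\},
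\qquad\min\varnothing=\infty.
\]
\end{definition}

\section{Comparing the Mechanisms}\label{sec:compare}

Section~\ref{ssec:rates} computes the three rates together. Section~\ref{ssec:ranking} states the ranking and compares the two proofs.\footnote{Appendix~\ref{app:proofs} contains the proofs. The whole argument for Theorem~\ref{thm:main} consists of Lemma~\ref{lem:passage} and Appendix~\ref{app:main}.}

\subsection{Adaptation rates}\label{ssec:rates}

Progress is governed by two sums,
\[
W_t\equiv\sum_{s=1}^t\log\frac{\pi_p(X_s)}{\pi_{f_{s-1}}(X_s)},
\qquad
S_t\equiv-\sum_{s=1}^t\log\theta_s.
\]
The first accumulates the reproductive advantage of the lineage with behavior $p$. The second accumulates the improvement of the other lineage.

\begin{proposition}[One formula for three mechanisms]\label{prop:formula}
There is a constant $C$, depending only on $p$ and $\po$, such that under each mechanism, for all $q_0\in[0,1)$, all $t$, and all histories,
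\begin{equation}
\Big|\,Y_t-2\log\big(1-q_0+q_0e^{W_t}\big)-2S_t\,\Big|\le C.
\label{eq:formula}
\end{equation}
\end{proposition}

Under each mechanism, exactly one of the two sums grows linearly. Without learning, $S_t=0$. With learning, the lineages become alike, so the terms of $W_t$ tend to zero. This gives the rates.

\begin{proposition}[The three rates]\label{prop:rates}
The gain from search, $G_n(\rho)\equiv\E[-\log(1-\rho U_1^*)]$, is positive and finite. For $q_0\in(0,1)$, with probability one,
\[
\kD=2\Delta,\qquad\kL=-2\log(1-\lambda),\qquad\kA=\kL+2G_n(\rho).
\]
The last two formulas also hold for $q_0=0$, and the second holds along every history.
\end{proposition}

\subsection{The ranking}\label{ssec:ranking}

We can now state Theorem~4 of \citet{lozhao}, with the same hypotheses and conclusions.

\begin{theorem}[The Lo--Zhao ranking]\label{thm:main}
Let $q_0\in(0,1)$, $\rho\in(0,1]$, $n\ge1$, and $1-e^{-\Delta}<\lambda<1$. Then:
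\begin{enumerate}[label=(\roman*)]
\item $\kD<\kL<\kA$ with probability one;
\item for some $\bar\varepsilon>0$ and all $\varepsilon\in(0,\bar\varepsilon)$,
\[
\E\,\tau^{\mA}(\varepsilon,q_0)<\E\,\tau^{\mL}(\varepsilon,q_0)<\E\,\tau^{\mD}(\varepsilon,q_0).
\]
\end{enumerate}
\end{theorem}

Part (i) of Theorem~\ref{thm:main} is immediate from Proposition~\ref{prop:rates}. It already orders the three times along almost every history once $\varepsilon$ is small.

Part (ii) could then fail only through rare histories on which the \emph{faster} mechanism is very slow. Rare delays of the slower mechanism only help. The faster mechanism is $\mL$ or $\mA$, and neither can be very slow, since the gap shrinks at least by the factor $1-\lambda$ in every generation, whatever selection does. Table~\ref{tab:compare} lists the work that this observation saves.

\begin{table}[htbp]
\centering
\caption{Steps of the original proof and their replacements. Numbers in the middle column refer to \citet{lozhao}.}
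\label{tab:compare}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{>{\raggedright\arraybackslash}p{3.2cm}Y>{\raggedright\arraybackslash}p{4.4cm}}
\toprule
Step & Original proof & Present proof\\
\midrule
Expected time under $\mD$ & Inversion of the regret curve, estimates of the resulting barrier, optional stopping, and an overshoot bound (Lemma~D.2, Theorem~1(ii)) & Not needed\\
Expected times under $\mL$ and $\mA$ & Two separate limit computations (Theorems~2(ii) and~3(ii)) & One crude upper bound and Fatou's lemma\\
Selection under learning & A summable bound on changes in the log odds, transferred to shares and then to regret (Lemmas~D.3(a) and~D.4) & Averages of a null sequence tend to zero\\
$G_n(\rho)>0$ & An integral representation (Lemma~D.6, Proposition~4(i)) & Mean of a positive variable\\
\bottomrule
\end{tabularx}
\end{table}

The shorter proof also assumes less. It uses the distribution of the states only to obtain $W_t/t\to\Delta$ under $\mD$. With the same function $\R_p$, Theorem~\ref{thm:main} therefore holds for any random sequence of states in which the frequency of $\alpha$ tends to $p$ almost surely. In that generality the expected Darwinian time can be infinite. For example, precede the independent states by $N$ copies of the state in which $\pi_p<\pi_{\po}$, where $N$ is finite but $\E N=\infty$. Darwinian regret rises during those generations, so $\tau^{\mD}>N$. The ranking holds in this example, although the asymptotic formula from which it was first derived fails.

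\section{Further Implications}\label{sec:further}

We return to independent states and allow any $\lambda\in(0,1)$. The two results below play no role in Theorem~\ref{thm:main}.

\subsection{Expected adaptation times}

Proposition~\ref{prop:rates} is part (i) of Theorems~1--3 of \citet{lozhao}. The next proposition is part (ii) of those theorems.

\begin{proposition}[Expected times]\label{prop:times}
The adaptation times satisfy:
\begin{enumerate}[label=(\roman*)]
\item $\E\,\tau^{\mM}/\log(1/\varepsilon)\to1/\kappa^{\mM}$ as $\varepsilon\to0$, for each mechanism and each $q_0\in(0,1)$, and also for $q_0=0$ under $\mL$ and $\mA$;
\item $\sup_{q_0\in[0,1)}\E\,\tau^{\mM}<\infty$ for $\mM\in\{\mL,\mA\}$ and each $\varepsilon\in(0,1)$;
\item $\E\,\tau^{\mD}/\log(1/q_0)\to1/\Delta$ as $q_0\to0$, for each $\varepsilon\in(0,1)$.
\end{enumerate}
\end{proposition}

Here the Darwinian time does need an upper bound. An exponential moment, in the manner of \citet{chernoff}, provides one.

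\subsection{A misspecified target}

Suppose that search, evaluation, and learning in Mechanism A aim at $\tilde p\in(0,1)\setminus\{\po,p\}$ in place of $p$, while Equation~\eqref{eq:selection} is unchanged. The following is Theorem~5 of \citet{lozhao}.

\begin{proposition}[Misspecified target]\label{prop:wrong}
For $q_0\in(0,1)$, as $t\to\infty$:
\begin{enumerate}[label=(\roman*)]
\item $-t^{-1}\log\R_{\tilde p}(f_t)\to\kL+2G_n(\rho)$ with probability one;
\item $\R_p(f_t)\to\R_p(\tilde p)>0$;
\item $-t^{-1}\log\R_p(\fbar_t)\to2\R_p(\tilde p)$ with probability one.
\end{enumerate}
\end{proposition}

Both sums now grow linearly. The evaluator sees $S_t$, while the recovery of the population is governed by $W_t$.

\section{Conclusion}\label{sec:conclusion}

The Lo--Zhao ranking of expected times follows from the ranking of rates, because the faster mechanism in each pair has a guaranteed pace of improvement. The price of this economy is that the argument is purely asymptotic. Like the original proof, it gives no explicit value of $\bar\varepsilon$. Unlike the original, it does not bound the expected Darwinian time to within an additive constant, which the ranking does not require.

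\clearpage
\section*{Appendix}
\appendix
\numberwithin{equation}{section}

\section{AI Use Disclosure}

An AI system wrote this paper, including its proofs. They have not been formally verified.

\section{Lemma and Proofs}\label{app:proofs}

\subsection{Lemma}

\begin{lemma}[Inverting a limit]\label{lem:passage}
Let $y_0=0,y_1,y_2,\ldots$ be real numbers with $y_t/t\to\kappa\in(0,\infty)$, and let $T=T(\ell)\equiv\min\{t\ge0:y_t\ge\ell\}$. Then $T(\ell)/\ell\to1/\kappa$ as $\ell\to\infty$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:passage}]
The time $T$ is finite because $y_t\to\infty$, and it tends to infinity with $\ell$ because any finite set of terms is bounded. Divide $y_{T-1}<\ell\le y_T$ by $T$. Both ends tend to $\kappa$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:compare}}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:formula}]
Since $\pi_f$ is affine in $f$, Equation~\eqref{eq:selection} gives $1-q_t=(1-q_{t-1})\,\pi_{f_{t-1}}(X_t)/\pi_{\fbar_{t-1}}(X_t)>0$. Dividing the rule for $q_t$ by this one and iterating,
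\begin{equation}
\frac{q_t}{1-q_t}=\frac{q_0\,e^{W_t}}{1-q_0},
\qquad\text{so}\qquad
\frac{1-q_0}{1-q_t}=1-q_0+q_0e^{W_t}.
\label{eq:odds}
\end{equation}
By Equation~\eqref{eq:gap}, $\fbar_t-p=(1-q_t)(f_t-p)=(1-q_t)\,e^{-S_t}(\po-p)$. Hence
\[
\frac{\fbar_0-p}{\fbar_t-p}=\big(1-q_0+q_0e^{W_t}\big)\,e^{S_t}.
\]
Finally, $\R_p(p)=\R_p'(p)=0$, and $\R_p''(f)=p/f^2+(1-p)/(1-f)^2$ is positive and continuous. By Taylor's theorem,
\begin{equation}
\log\R_p(f)=2\log|f-p|+O(1),
\label{eq:taylor}
\end{equation}
uniformly over $f\ne p$ in any compact subinterval of $(0,1)$. Apply this to $\fbar_0$ and $\fbar_t$, which lie between $\po$ and $p$, and subtract.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rates}]
Under $\mD$, $S_t=0$, and the terms of $W_t$ are independent and identically distributed (IID) with mean $\Delta>0$. Almost surely, therefore, $W_t/t\to\Delta$ and $\log(1-q_0+q_0e^{W_t})-W_t\to\log q_0$. Equation~\eqref{eq:formula} gives $\kD=2\Delta$.

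Under $\mL$ and $\mA$, $\theta_t\le1-\lambda$, so $f_t\to p$. Along every history, the terms of $W_t$ then tend to zero, and so does $W_t/t$. The logarithm in Equation~\eqref{eq:formula} lies between $0$ and $W_t$, so $Y_t=2S_t+o(t)$. Under $\mL$, $S_t=-t\log(1-\lambda)$, which gives $\kL$. Under $\mA$, $S_t$ has the additional IID terms $-\log(1-\rho U_s^*)$. Each is positive and at most $-\sum_{j=1}^n\log(1-U_{s,j})$, which has mean $n$. Thus $0<G_n(\rho)\le n$, and the strong law gives $\kA$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) The hypothesis on $\lambda$ says that $-\log(1-\lambda)>\Delta$. Apply Proposition~\ref{prop:rates}.

(ii) Let $\ell\equiv\log(1/\varepsilon)$. By Proposition~\ref{prop:rates} and Lemma~\ref{lem:passage}, under each mechanism,
\begin{equation}
\tau^{\mM}/\ell\to1/\kappa^{\mM}\qquad\text{almost surely as }\ell\to\infty.
\label{eq:pathwise}
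\end{equation}
Under $\mL$ and $\mA$, $2S_t\ge\kL t$. Dropping $q_0e^{W_t}$ from Equation~\eqref{eq:formula} leaves $Y_t\ge\kL t+2\log(1-q_0)-C$. So there is a nonrandom constant $K$ with
\begin{equation}
\tau^{\mL}\le K\ell\quad\text{and}\quad\tau^{\mA}\le K\ell\qquad\text{for all }\ell\ge1.
\label{eq:crude}
\end{equation}
Let $(\mM,\mM')$ be $(\mD,\mL)$ or $(\mL,\mA)$. Then $\E\,\tau^{\mM'}$ is finite and $(\tau^{\mM}-\tau^{\mM'})/\ell\ge-K$. Fatou's lemma, Equation~\eqref{eq:pathwise}, and part (i) give
\[
\liminf_{\ell\to\infty}\frac{\E\,\tau^{\mM}-\E\,\tau^{\mM'}}{\ell}
\ge\frac1{\kappa^{\mM}}-\frac1{\kappa^{\mM'}}>0.
\]
Both inequalities in part (ii) therefore hold for all sufficiently small $\varepsilon$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:further}}

\begin{proof}[Proof of Proposition~\ref{prop:times}]
\emph{Mechanisms L and A.} For these mechanisms, Equations~\eqref{eq:pathwise} and~\eqref{eq:crude} use neither $q_0>0$ nor the threshold on $\lambda$, so bounded convergence gives part (i). Between $\po$ and $p$, the functions $\log f$ and $\log(1-f)$ are Lipschitz, and $|f_s-p|\le(1-\lambda)^s$. Hence $|W_t|\le B$ for a nonrandom constant $B$ that depends on neither $t$ nor $q_0$. Equation~\eqref{eq:formula} gives $Y_t\ge\kL t-2B-C$, and part (ii) follows.

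\emph{Mechanism D.} Here $W_t$ is a random walk that does not depend on $q_0$. Let $T(y)\equiv\min\{t\ge0:W_t\ge y\}$. By the inequality of arithmetic and geometric means,
\[
b\equiv\E\,e^{-W_1/2}=\sqrt{p\,\po}+\sqrt{(1-p)(1-\po)}<1.
\]
Choose $c>0$ with $be^{c/2}<1$, and let $Z\equiv\sup_{t\ge0}(ct-W_t)\ge0$. Then $\E\,e^{Z/2}\le\sum_{t\ge0}(be^{c/2})^t<\infty$, so $Z$ is integrable. Since $T(y)\le1+(y+Z)/c$ for $y>0$, Lemma~\ref{lem:passage} and dominated convergence give $\E\,T(y)/y\to1/\Delta$ as $y\to\infty$.

The logarithm in Equation~\eqref{eq:formula} lies between $W_t+\log q_0$ and $\max\{W_t,0\}$. With $\ell=\log(1/\varepsilon)$, it follows that
\[
T\Big(\frac{\ell-C}2\Big)\le\tau^{\mD}\le T\Big(\frac{\ell+C}2+\log\frac1{q_0}\Big),
\]
where the left side is zero if $\ell\le C$. This proves part (i) and the upper bound in part (iii).

For the lower bound, fix $\varepsilon$. At $t=\tau^{\mD}$, regret is at most $\varepsilon\R_p(\fbar_0)\le\varepsilon\Delta$. Because $\R_p(qp+(1-q)\po)\to\Delta$ as $q\to0$, this forces $q_t\ge a$ for a constant $a>0$ that does not depend on $q_0$. For $q_0\le\frac12$, Equation~\eqref{eq:odds} then gives $e^{W_t}\ge a/(2q_0)$. Thus $\tau^{\mD}\ge T\big(\log(a/(2q_0))\big)$, which completes part (iii).
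\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wrong}]
(i) Equation~\eqref{eq:gap} holds with $\tilde p$ in place of $p$, so $f_t-\tilde p=e^{-S_t}(\po-\tilde p)$, with $S_t$ as under $\mA$. Equation~\eqref{eq:taylor}, with $\tilde p$ in place of $p$, gives $-\log\R_{\tilde p}(f_t)=2S_t+O(1)$, and $2S_t/t\to\kL+2G_n(\rho)$ almost surely.

(ii) Along every history $f_t\to\tilde p\ne p$, and $\R_p$ is continuous.

(iii) The terms of $W_t$ differ by $o(1)$ from the IID variables $\log(\pi_p(X_s)/\pi_{\tilde p}(X_s))$, so $W_t/t\to\R_p(\tilde p)>0$ almost surely. Equation~\eqref{eq:odds} uses only the selection rule, and it gives $-t^{-1}\log(1-q_t)\to\R_p(\tilde p)$. Since $\fbar_t-p=(1-q_t)(f_t-p)$ and $f_t-p\to\tilde p-p\ne0$, Equation~\eqref{eq:taylor} gives the result.
\end{proof}

\end{document}
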